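# Short proofs for constrained robust feedback synthesis and model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two main guarantees for the linear matrix inequality synthesis of constrained affine policies due to Gramlich, Scherer, Häring and Ebenbauer. The first says that, over a finite horizon and without uncertainty, their semidefinite program is strictly feasible exactly when the control problem is. We prove it by centering steep paraboloids on one trajectory, which also determines the optimal value of the program. The second concerns receding horizon control with invertible multipliers, positive definite Lyapunov matrices and eventually constant data. It gives recursive feasibility, robust constraint satisfaction and, under optimal updates, convergence of the performance output. We obtain it from one completion of squares and the usual shift argument.

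## I. INTRODUCTION

This paper is concerned with the proofs behind a convex method for designing affine feedback policies under quadratic constraints. The method was proposed in [1]. It extends the robust model predictive control (MPC) scheme of [2] to time-varying policies and treats constraints by peak gain bounds in the spirit of [3]. All of its conditions are linear matrix inequalities (LMIs).

Two theorems justify the method. Theorem 2.4 of [1] shows that the LMIs preserve strict feasibility for finite-horizon problems without uncertainty. Theorem 5.1 of [1] provides the closed-loop guarantees of the resulting robust MPC scheme. We prove both, along with the convexification results on which they rest. Numbers attached to [1] refer to its arXiv version, and Appendix B records how we read a few misprints there.

The only earlier proof of Theorem 2.4 that we know is [1, Appendix A]. It builds rank-one matrices from a trajectory and reduces the singular LMIs to inequalities for a scalar sequence. Since this point is not strictly feasible, it builds a second point by a backward sweep and takes a convex combination. We keep the scalar sequence, but use it as the heights of paraboloids centered on the trajectory. If these are steep enough, all inequalities hold strictly at once. Lyapunov functions centered on a trajectory are familiar from funnel synthesis [4], and making them steep is the elementary case of Finsler's lemma [5].

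The proof of Theorem 5.1 in [1] shifts the previous solution, as is customary in MPC [6], and we retain this idea. Our simplification concerns the step from the LMIs to the decrease of the Lyapunov function, for which [1] invokes the dualization lemma [7], [8]. The non-strict form of that lemma is proved by an inertia argument in [9] and is related to moment matrices in [10]. We replace the lemma and the subsequent Schur complement by one identity. Its test vectors are gradients of quadratic forms, an idea close to the conjugate storage functions of [11].

**TABLE I:** Ingredients of the proofs.

| Result of [1] | Proof in [1] | Proof here |
|---|---|---|
| Theorem 2.4 | singular point, second point, convex combination | one family of paraboloids |
| Theorems 3.2, 4.2 | dualization lemma, Schur complement | identity (14) |
| Theorem 5.1 | Theorems 3.2, 4.2, shift with a terminal case | identity (14), deletion of the first stage |

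Section II treats the case without uncertainty, and Section III proves the identity. Section IV formulates the infinite-horizon program, whose receding horizon use is analyzed in Section V. Section VI gives an example. The only outside tools are the Schur complement and the fact that inversion reverses the order of positive definite matrices.

## II. THE NOMINAL FINITE-HORIZON CASE

We write $|\cdot|$ for the Euclidean norm, $(a,b)$ for stacked column vectors, and $\bullet$ for blocks determined by symmetry. Consider the system

$$
\begin{aligned}
x_{k+1}&=f_k+A_kx_k+B_k^1u_k,\\
y_k&=g_k^1+C_k^1x_k+D_k^{11}u_k,\\
v_{ki}&=g_{ki}^2+C_{ki}^2x_k+D_{ki}^{21}u_k,\qquad i=1,\dots,s,
\end{aligned}\tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $x_0=\bar x$. Put $\xi_k=(1,x_k)$. The matrices

$$
\mathcal A_k=\begin{pmatrix}1&0&0\\ f_k&A_k&B_k^1\end{pmatrix},\quad
\mathcal C_k=\begin{pmatrix}g_k^1&C_k^1&D_k^{11}\end{pmatrix},\quad
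\mathcal H_{ki}=\begin{pmatrix}g_{ki}^2&C_{ki}^2&D_{ki}^{21}\end{pmatrix}
$$

map $(\xi_k,u_k)$ to $\xi_{k+1}$, $y_k$ and $v_{ki}$. With $P_f\succ0$ and the accumulated cost $\sigma_k=\sum_{j<k}|y_j|^2$, the control problem is

$$
\text{minimize } J(u)=\sigma_N+\xi_N^\top P_f\xi_N\quad\text{s.t.}\quad |v_{ki}|\le1\ \text{ for all } k<N \text{ and } i. \tag{2}
$$

The relaxation in [1] has symmetric variables $\tilde P_k$ and $Z$, matrix variables $\tilde K_k$ and a scalar variable $\tilde\nu$. With $S_k=\begin{pmatrix}\tilde P_k\\ \tilde K_k\end{pmatrix}$ and $\Sigma_0=\xi_0\xi_0^\top$, its constraints are

$$
\begin{pmatrix}\tilde P_{k+1}&0&\mathcal A_kS_k\\0&I&\mathcal C_kS_k\\ \bullet&\bullet&\tilde P_k\end{pmatrix}\succeq0,\tag{3a}
$$

$$
\begin{pmatrix}\tilde P_0&\tilde\nu\sqrt{\Sigma_0}\\ \bullet&Z\end{pmatrix}\succeq0,\qquad \operatorname{trace}Z\le\tilde\nu,\tag{3b}
$$

$$
\tilde P_N\preceq P_f^{-1},\tag{3c}
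$$

$$
\begin{pmatrix}\tilde P_k&\bullet\\ \mathcal H_{ki}S_k&\tilde\nu I\end{pmatrix}\succeq0.\tag{3d}
$$

The semidefinite program (SDP) is

$$
\text{maximize }\tilde\nu\quad\text{s.t.}\quad\text{(3a)–(3d) for all } k<N \text{ and } i.\tag{4}
$$

A point is *strictly feasible* if all these inequalities are strict. This forces $\tilde P_k\succ0$ and $\tilde\nu>0$. Whenever the latter conditions hold, we set

$$
P_k=\tilde P_k^{-1},\qquad K_k=\tilde K_kP_k,\qquad \nu=\tilde\nu^{-1},\qquad V_k(x)=(1,x)^\top P_k(1,x).\tag{5}
$$

A superscript $K$ denotes right multiplication by $\begin{pmatrix}I\\K_k\end{pmatrix}$, so that, for instance, $\mathcal A_kS_k=\mathcal A_k^K\tilde P_k$. The following change of variables is [1, Theorem 2.3]. We include its standard proof.

**Proposition 2.1.** *Let all $\tilde P_k\succ0$ and $\tilde\nu>0$. Then (3a), (3b) for some $Z$, (3c) and (3d) are respectively equivalent to*

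$$
P_k\succeq(\mathcal A_k^K)^\top P_{k+1}\mathcal A_k^K+(\mathcal C_k^K)^\top\mathcal C_k^K,\tag{6a}
$$

$$
V_0(\bar x)\le\nu,\tag{6b}
$$

$$
P_N\succeq P_f,\tag{6c}
$$

$$
P_k\succeq\nu(\mathcal H_{ki}^K)^\top\mathcal H_{ki}^K.\tag{6d}
$$

*The same is true with strict inequalities throughout.*

*Proof.* In (3a) and (3d), eliminate the blocks $\operatorname{diag}(\tilde P_{k+1},I)$ and $\tilde\nu I$ by a Schur complement and multiply by $P_k$ on both sides. In (3c), invert both sides. The LMI in (3b) says $Z\succeq W:=\tilde\nu^2\sqrt{\Sigma_0}P_0\sqrt{\Sigma_0}$. A suitable $Z$ therefore exists exactly when $\operatorname{trace}W=\tilde\nu^2V_0(\bar x)\le\tilde\nu$. In the strict case, take $Z=W+\varepsilon I$ with small $\varepsilon>0$. ∎

We can now prove [1, Theorem 2.4]. The same argument identifies which cost bounds $\nu$ can be certified.

**Theorem 2.2.** *The SDP (4) is strictly feasible if and only if some input sequence satisfies $|v_{ki}|<1$ for all $k<N$ and $i$. More precisely, given $\nu>0$, it has a strictly feasible point with $\tilde\nu=1/\nu$ if and only if some input sequence satisfies*

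$$
J(u)<\nu\qquad\text{and}\qquad\sigma_k+\nu|v_{ki}|^2<\nu\quad\text{for all } k<N \text{ and } i.\tag{7}
$$

*Proof.* An input sequence satisfies (7) for some $\nu>0$ exactly when all $|v_{ki}|<1$. So it suffices to prove the second claim.

Given a strictly feasible point, apply $u_k=K_k\xi_k$. By (6a) and the strict form of (6b), $\sigma_k+V_k(x_k)<\nu$ for $k=0,\dots,N$. Inserting (6c) and (6d) gives (7).

Conversely, let $(x_k,u_k)$ be a trajectory satisfying (7). For small $\delta>0$, the numbers $c_k=\nu-\sigma_k-(k+1)\delta$ satisfy

$$
c_k>c_{k+1}+|y_k|^2,\qquad c_0<\nu,\qquad c_N>\xi_N^\top P_f\xi_N,\qquad c_k>\nu|v_{ki}|^2.\tag{8}
$$

Take the constant policies $K_k=\begin{pmatrix}u_k&0\end{pmatrix}$ and the paraboloids

$$
V_k(x)=c_k+\lambda_k|x-x_k|^2.\tag{9}
$$

Then (6b) holds strictly. Every other inequality in (6) has the form $P_k\succeq R$, where $R\succeq0$ does not depend on $\lambda_0,\dots,\lambda_k$. Moreover, (8) says precisely that $\xi_k^\top R\xi_k<c_k$. In the basis consisting of $\xi_k$ and the last $n$ unit vectors, the quadratic form $P_k-R$ has the matrix

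$$
\begin{pmatrix}c_k-\xi_k^\top R\xi_k&b^\top\\ b&\lambda_kI-R'\end{pmatrix},
$$

with $b$ and $R'$ independent of $\lambda_k$. Its upper left entry is positive, so it is positive definite for large $\lambda_k$. Choosing $\lambda_N,\lambda_{N-1},\dots,\lambda_0$ large, in this order, makes all of (6) strict and all $P_k$ positive definite. Proposition 2.1 yields the required point. ∎

Appendix A reads off the optimal value of (4) from (7).

## III. THE UNCERTAIN FINITE-HORIZON CASE

We now add a disturbance $w_k\in\mathbb R^l$ and an uncertainty output $z_k$:

$$
\begin{pmatrix}\xi_{k+1}\\y_k\\z_k\end{pmatrix}
=\underbrace{\begin{pmatrix}1&0&0\\f_k&A_k&B_k^1\\g_k^1&C_k^1&D_k^{11}\\g_k^3&C_k^3&D_k^{31}\end{pmatrix}}_{T_k}
\begin{pmatrix}\xi_k\\u_k\end{pmatrix}
+\underbrace{\begin{pmatrix}0\\B_k^2\\D_k^{12}\\D_k^{32}\end{pmatrix}}_{E_k}w_k.\tag{10}
$$

The outputs $v_{ki}$ remain as in (1). The disturbance is *admissible* if

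$$
(z_k,w_k)^\top M(z_k,w_k)\ge0\qquad\text{for all }M\in\mathcal M.\tag{11}
$$

As in [1], every multiplier $M\in\mathcal M$ is symmetric and invertible, with diagonal blocks $M^{11}\succ0$ and $M^{22}\prec0$. Its inverse $\tilde M$ then satisfies

$$
\tilde M^{22}=\big(M^{22}-M^{21}(M^{11})^{-1}M^{12}\big)^{-1}\prec0.
$$

Let $\mathcal M'$ be the set of these inverses. Its convexity matters for computation, but not for the proofs.

Partition vectors $\eta=(\eta_1,\eta_2,\eta_3)$ like the left side of (10), and define the matrix $L_k$ by $L_k\eta=(\eta_3,-E_k^\top\eta)$. The robust counterpart of (3a), with the additional variable $\tilde M_k\in\mathcal M'$, is

$$
\begin{pmatrix}\tilde Q_k&T_kS_k\\ \bullet&\tilde P_k\end{pmatrix}\succeq0,\qquad
\tilde Q_k=\operatorname{diag}(\tilde P_{k+1},I,0)+L_k^\top\tilde M_kL_k.\tag{12}
$$

**Theorem 3.1.** *Let $\tilde P_k,\tilde P_{k+1}\succ0$ and $M_k=\tilde M_k^{-1}\in\mathcal M$. For $\xi\in\mathbb R^{1+n}$ and $w\in\mathbb R^l$, write $(\xi^+,y,z)=T_k^K\xi+E_kw$ and $\omega=(z,w)$. Then (12) holds if and only if, for all $\xi$ and $w$,*

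$$
d(\xi,w):=\xi^\top P_k\xi-(\xi^+)^\top P_{k+1}\xi^+-|y|^2-\omega^\top M_k\omega\ge0.\tag{13}
$$

*Proof.* Drop the index $k$, write $P_+$ for $P_{k+1}$, and put $\theta=L\eta$. Since $TSP=T^K$, the quadratic form of (12) takes at $(\eta,-P\xi)$ the value

$$
\Lambda(\eta,\xi)=\eta_1^\top\tilde P_+\eta_1+|\eta_2|^2+\theta^\top\tilde M\theta-2\eta^\top T^K\xi+\xi^\top P\xi.
$$

As $P$ is invertible, (12) means that $\Lambda\ge0$ everywhere. For every $w$ we have $\eta^\top T^K\xi=\eta_1^\top\xi^++\eta_2^\top y+\theta^\top\omega$. Completing the three squares gives

$$
\Lambda(\eta,\xi)=d(\xi,w)+r^\top\tilde P_+r+|\eta_2-y|^2+\rho^\top\tilde M\rho,\tag{14}
$$

where $r=\eta_1-P_+\xi^+$ and $\rho=\theta-M\omega$.

Given $(\xi,w)$, choose $\eta_1=P_+\xi^+$, $\eta_2=y$, and $\eta_3$ equal to the first block of $M\omega$. The two middle terms of (14) vanish, as does the first block of $\rho$. Since $\tilde M^{22}\prec0$, we get $\Lambda\le d$. Thus (12) implies (13).

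Given $(\eta,\xi)$, choose $w$ equal to the second block of $\tilde M\theta$. The second block of $\tilde M\rho=\tilde M\theta-\omega$ vanishes. Since $M^{11}\succ0$, we get $\rho^\top\tilde M\rho=(\tilde M\rho)^\top M(\tilde M\rho)\ge0$, and hence $\Lambda\ge d$. Thus (13) implies (12). ∎

Together with Proposition 2.1, this proves [1, Theorem 3.2]. In particular, (11) and (12) imply that, under $u_k=K_k\xi_k$ and for every admissible disturbance,

$$
V_{k+1}(x_{k+1})+|y_k|^2\le V_k(x_k).\tag{15}
$$

## IV. THE UNCERTAIN INFINITE-HORIZON CASE

As in [1], assume that the data $T_k$, $E_k$, $\mathcal H_{ki}$ are constant for $k\ge N$, where $N\ge0$. It is convenient to index the decision variables by absolute time. The program at time $j$ and state $x$ is

$$
\begin{aligned}
\mathcal P_j(x):\quad\text{maximize }\ &\tilde\nu\\
\text{s.t. }\ &\text{(12) and (3d) for all } k\ge j \text{ and } i,\\
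&\text{(3b) with } \tilde P_j,\ x \text{ in place of } \tilde P_0,\ \bar x.
\end{aligned}\tag{16}
$$

Its variables are $\tilde\nu>0$, $Z$, and a sequence $(\tilde P_k,\tilde K_k,\tilde M_k)_{k\ge j}$ with $\tilde P_k\succ0$ and $\tilde M_k\in\mathcal M'$ that is constant from $k=j+N$ on.

The constraints with $k>j+N$ repeat those with $k=j+N$. Hence (16) is the finite program (24) of [1], posed for the data at times $j,\dots,j+N$. Its terminal LMI is (12) with $\tilde P_{k+1}=\tilde P_k$. Theorem 3.1 allows this choice, so [1, Theorem 4.2] needs no separate argument.

## V. RECEDING HORIZON CONTROL

At time $j$, the controller selects a feasible point of $\mathcal P_j(x_j)$ and applies $u_j=K_j\xi_j$ to (10). We denote the value of $1/\tilde\nu$ at the selected point by $\nu_j$. The controller of [1] selects a maximizer, so the next statement contains [1, Theorem 5.1]. It also applies when the maximum is not attained.

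**Theorem 5.1.** *In the setting of Section IV, let $\mathcal P_0(x_0)$ be feasible and the disturbances admissible. Whichever feasible points are selected, the following hold for all $j\ge0$:*

1. *$|v_{ji}|\le1$ for all $i$.*
2. *$\mathcal P_{j+1}(x_{j+1})$ has a feasible point with $1/\tilde\nu=\nu_j-|y_j|^2$.*

*If the selection always satisfies $\nu_{j+1}\le\nu_j-|y_j|^2$, as maximizers do by 2), then $\sum_{j\ge0}|y_j|^2\le\nu_0$ and $y_j\to0$.*

*Proof.* We argue by induction and consider the point selected at time $j$. By (6d) and (6b), $\nu_j|v_{ji}|^2\le V_j(x_j)\le\nu_j$, which proves 1). By (15) and $P_{j+1}\succ0$,

$$
0<V_{j+1}(x_{j+1})\le\nu_j-|y_j|^2=:\nu'.\tag{17}
$$

Delete the entry $k=j$ from the selected sequence and replace $\nu_j$ by $\nu'$. The remaining sequence is constant from $j+1+N$ on. The LMIs (12) are unaffected, (6d) persists because $\nu'\le\nu_j$, and (17) is the new initial condition (6b). Proposition 2.1 now gives 2).

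Finally, summing $|y_j|^2\le\nu_j-\nu_{j+1}$ and using $\nu_j>0$ proves the last claim. ∎

## VI. EXAMPLE

A scalar system shows the limits of Theorem 2.2. Let $N=2$, $s=1$, $x_{k+1}=x_k$, $y_k=v_{k1}=x_k$, $P_f=I$ and $\bar x=a\in[0,1]$. The cost in (2) is $1+3a^2$. For $a<1$, condition (7) reads

$$
\nu>\max\Big\{1+3a^2,\ \frac{a^2}{1-a^2}\Big\}.
$$

The certified bound thus diverges as $a\to1$, although the true cost stays bounded.

For $a=1$, problem (2) is still feasible. However, (6) would imply $\sigma_1+\nu|v_{11}|^2\le\nu$, that is, $1+\nu\le\nu$. So (4) has no feasible point with $\tilde P_k\succ0$ and $\tilde\nu>0$, and the strictness of the constraints in Theorem 2.2 cannot be dropped.

## VII. CONCLUSION

The guarantees of [1] follow from two elementary facts. Without uncertainty, steep paraboloids turn scalar inequalities along one trajectory into strict LMIs. With uncertainty, the synthesis LMI and the dissipation inequality differ by completed squares whose sign can be controlled. The first fact also quantifies the conservatism of the nominal relaxation. We make no corresponding exactness claim for uncertain systems.

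## APPENDIX

### A. The optimal value of (4)

Suppose that the set $\mathcal U$ of input sequences with all $|v_{ki}|<1$ is nonempty. Then (4) has a strictly feasible point. By convexity, every feasible point is a limit of strictly feasible ones. Theorem 2.2 therefore gives

$$
\nu^\star:=\frac1{\sup\tilde\nu}=\inf_{u\in\mathcal U}\max\{J(u),\beta(u)\},\qquad
\beta(u):=\max_{k<N,\ i}\frac{\sigma_k}{1-|v_{ki}|^2}.
$$

Adding $t\ge0$ to the upper left entry of $P_f$ adds $t$ to $J$ and leaves $\beta$ unchanged. The resulting value $\nu_t^\star$ satisfies

$$
\nu_t^\star-t=\inf_{u\in\mathcal U}\max\{J(u),\beta(u)-t\}\ \longrightarrow\ \inf_{u\in\mathcal U}J(u)\qquad(t\to\infty).
$$

The limit is the optimal value of (2), since $J$ is continuous and, by convexity, $\mathcal U$ is dense in the feasible set of (2). This recovers the result of [1, Appendix B].

### B. Relation to the printed statements of [1]

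In this list, numbered formulas are those of [1].

- In the finite-horizon problem, the constraints range over $k<N$, as in the program (8).
- The multiplier inequality (12) is printed with "$\le0$". We use "$\ge0$", as do the text preceding it and the proofs.
- The block rows of the outer factor in (15) are taken in the order shown in (22), so that (15) expresses the dissipation inequality (14).
- In Theorem 4.2, the block $\tilde\nu I$ is read as $I$, and the data of $z$ carry the superscript 3. Both readings agree with (22).
- The printed $\tilde Q_k$ has $E_k$ where our $L_k$ has $-E_k$. This amounts to changing the sign of the off-diagonal blocks of $\tilde M_k$. With $\tilde M_k=M_k^{-1}$, the minus sign is the one that dualization produces, see [10, Lemma 5.1].
- Feasibility of (24) is understood with $\tilde P_k\succ0$, $\tilde\nu>0$ and $\tilde M_k^{-1}\in\mathcal M$. The change of variables in [1] and its proof of Theorem 5.1 presuppose these conditions.
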